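# Pooling fixed stocks of servers under optimal admission control is always stable if and only if service times are constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent service providers with Poisson demand and a common service time distribution pool their servers in a loss system. Their penalty costs for lost customers differ, and every coalition uses an optimal admission policy. We ask whether the costs can be divided so that no coalition prefers to leave. When each provider contributes a fixed number of servers, we prove that this is possible for all arrival rates, penalties and endowments if and only if the service time is constant. Every other distribution admits a four-player game with an empty core. Constant service times are also the only ones for which the optimal penalty rate is always convex in the number of servers.

When coalitions choose their number of servers, the core can be empty for every service time distribution if server costs are concave, and for the exponential distribution even if they are linear. With concave server costs, a fraction $1-1/e$ of the costs can always be allocated stably. With linear server costs and constant service times, all but the cost of one server can.

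**Keywords:** Games/group decisions: cooperative; queues: loss systems, admission control; inventory/production: rationing.

## 1 Introduction

Organizations that share spare parts, beds or vehicles seldom suffer equally from a shortage. A missing component grounds one operator's aircraft and merely delays another's maintenance. A sensible pool therefore refuses some requests in order to keep servers free for more urgent ones. This paper asks whether a pool that does so optimally can always divide its costs in a stable way.

With equal penalty costs and *full pooling*, where nobody is refused while a server is idle, the answer is well understood. Karsten, Slikker and van Houtum (2011) let each coalition choose the size of an Erlang loss system at concave cost. They show that the allocation proportional to arrival rates is in the core, for every service time distribution. Özen et al. (2011) and Karsten et al. (2014) obtain related results. Karsten et al. (2009, 2012) consider players who each own a fixed number of servers. The core is again nonempty under equal penalties, but it can be empty under unequal ones.

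With unequal penalties, however, full pooling is the wrong policy, so these empty cores might only reflect poor control. Schlicher et al. (2020) support that view. They prove that optimal rationing always gives a nonempty core in a spare parts model; see also Schlicher et al. (2018). In their model, repair shops process parts one at a time. In an Erlang system all busy servers work in parallel, and to our knowledge the question has remained open there.

We settle this question for fixed endowments and obtain partial counterparts for optimized capacity. Throughout, arrivals are Poisson. Service times are positive, independent, identically distributed with finite mean, and unknown upon arrival. Policies may use the entire past but may not interrupt a service.

Our main result, Theorem 4.5, is a characterization. With fixed endowments, optimal control guarantees a nonempty core if and only if the service time is constant. In particular, the theorem of Schlicher et al. (2020) fails for parallel exponential servers. The full pooling game depends on the service time distribution only through its mean. Under optimal control, by contrast, any amount of randomness destroys the guarantee.

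We then turn to the optimized-capacity model of Karsten et al. (2011), with unequal penalties and optimal control. Theorem 5.2 gives an empty core for every service time distribution, using concave server costs. Theorem 5.3 gives one with linear server costs and exponential service times. Theorem 5.4 bounds the subsidy that restores stability.

Our positive results combine coalition policies into a fractional policy, in the spirit of Owen (1975), and round it. Both roundings are known. The first is systematic sampling (Madow, 1949), which Nekouyan et al. (2025) use to round online rentals of fixed duration without loss. The second is the random threshold method for prize-collecting problems (Williamson and Shmoys, 2011, Section 5.7). Nekouyan et al. also rule out lossless rounding for adversarial variable durations. That does not decide stability, for which we need lower bounds on all policies under Poisson arrivals and a prescribed distribution.

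Section 2 collects preliminaries and Section 3 introduces the games. Section 4 proves the characterization, Section 5 treats optimized capacity, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Preliminaries on cooperative game theory

A *game* consists of a finite player set $N$ and costs $c(M)$ for coalitions $M\subseteq N$, with $c(\emptyset)=0$. We write $x(M)=\sum_{i\in M}x_i$. A vector $x\in\mathbb R^N$ is *stable* if $x(M)\le c(M)$ for all $M$. The *core* consists of the stable vectors with $x(N)=c(N)$. Every core element satisfies
$$x_i\ge c(N)-c(N\setminus\{i\}).\tag{1}$$

Weights $\delta_M\ge0$ on the nonempty coalitions are *balanced* if $\sum_{M\ni i}\delta_M=1$ for every $i$. By linear programming duality (Bondareva, 1963; Shapley, 1967),
$$\max\{x(N):x\text{ stable}\}=\min\Big\{\sum_M\delta_Mc(M):\delta\text{ balanced}\Big\}.\tag{2}$$

### 2.2 Preliminaries on loss systems

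We scale time so that the mean service time is 1. A *critical level policy* admits a customer if the number of busy servers is below a threshold that depends on the customer's owner. Let $A_x$ be the total rate admitted when $x$ servers are busy. The long-run distribution of the number of busy servers then satisfies
$$\pi_{x+1}=\pi_xA_x/(x+1),\tag{3}$$
whatever the service time distribution (Dekker et al., 2002; Zachary, 2007). Under full pooling with $s$ servers and load $a$, this gives the blocking probability $B(s,a)=(a^s/s!)/\sum_{y=0}^sa^y/y!$.

## 3 Model

### 3.1 Situations and admission policies

Player $i\in N$ has an independent Poisson stream of customers with rate $\lambda_i>0$ and pays $p_i>0$ for each rejection. Write $\lambda_M=\sum_{i\in M}\lambda_i$. Customer $n$ arrives at time $T_n$ and has service time $S_n$. The $S_n$ are independent of each other and of the arrivals, and have a common distribution $G$ on $(0,\infty)$ with mean 1. A generic service time is denoted by $S$, and $G$ is *degenerate* if $S=1$ almost surely. Rejected customers are served elsewhere.

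A *policy* makes decisions $z_n\in\{0,1\}$, where 1 means admission. Each $z_n$ is a measurable function of an independent random seed and of the history at $T_n$. The history comprises all arrivals so far, their owners, and all completions so far. The number of busy servers is
$$X(t)=\sum_n z_n\,1\{T_n\le t<T_n+S_n\}.$$

A policy *for $(M,s)$* admits only customers of $M$ and keeps $X\le s$. Let $C(t)$ be the expected penalty that it imposes on $M$ up to time $t$. Its *penalty rate* is $\limsup_t C(t)/t$, and $L_M(s)$ is the infimum of the penalty rates. Observing outsiders and rejected customers is only a convenience. It does not change $L_M(s)$, since they can be simulated from the seed.

Given a policy for $(M,s)$, choose times $t\to\infty$ along which two sets of quantities converge: the expected fractions $\pi_x$ of $[0,t]$ spent with $X=x$, and the expected admission rates $\alpha_i$ of the players over $[0,t]$. We call the limit $(\pi,\alpha)$ a *profile*. The expected work of all customers that remains at time $t$ is
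$$\omega(t)=\lambda_N\int_0^tE(S-u)^+\,du=o(t).$$

**Lemma 3.1.** *Consider a policy for $(M,s)$ and any of its profiles.*

*(i) The penalty rate is at least $\sum_{i\in M}p_i(\lambda_i-\alpha_i)$.*

*(ii) We have $\sum_i\alpha_i=\sum_xx\pi_x$, and $\lambda_i-\alpha_i\ge\lambda_i\pi_s$ for $i\in M$.*

*(iii) We have $L_M(s)\le\liminf_t C(t)/t$.*

*Proof.* Part (i) is immediate.

For (ii), $S_n$ is independent of $(T_n,z_n)$. Hence the expected number of admissions up to $t$ equals the expected work admitted, which differs from $E\int_0^tX$ by at most $\omega(t)$. Moreover, the expected number of arrivals of $i$ that find $x$ busy servers is $\lambda_iE\int_0^t1\{X=x\}$ (Wolff, 1982).

For (iii), cut time into blocks of length $t$, and run a fresh copy of the policy on the customers of each block. In addition, reject everyone who arrives while a customer of an earlier block, admitted or not, is still in service. This is a policy for $(M,s)$. Its expected penalty per block is at most $C(t)+\lambda_N\,\omega(t)\max_ip_i$. Divide by $t$ and let $t\to\infty$. ∎

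For exponential service times we use the usual dynamic programming bound. Put $R_M(d)=\sum_{i\in M}\lambda_i\min(p_i,d)$.

**Lemma 3.2.** *Let $G$ be exponential, $d_{-1}=0$, $d_0,\dots,d_{s-1}\in[0,\infty)$ and $d_s\in[0,\infty]$. Then*
$$L_M(s)\ge\min_{0\le x\le s}\{R_M(d_x)-x\,d_{x-1}\}.$$

*Proof.* Consider the accumulated penalty plus $d_0+\dots+d_{X(t)-1}$. In state $x$, an arrival of $i\in M$ raises this quantity by at least $\min(p_i,d_x)$. Completions occur at rate $x$ and lower it by $d_{x-1}$. Its expectation thus grows at least at the stated rate, and the added sum is bounded. ∎

### 3.2 The two games

In an *endowment game*, player $i$ owns $\sigma_i\in\mathbb N_0$ servers, and
$$c(M)=L_M\Big(\sum_{i\in M}\sigma_i\Big).$$
The cost of owning these servers is additive and does not affect stability.

In a *resource pooling game*, $s$ servers cost $H(s)$ per unit time, where $H:\mathbb N_0\to\mathbb R_+$ is concave, increasing and unbounded. For nonempty $M$,
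$$c(M)=\min_s\{H(s)+L_M(s)\}.$$
This game is *linear* if $H(s)=hs$.

**Example 3.1.** Let $G$ be exponential, and consider the following endowment game.

| Player | $\lambda_i$ | $p_i$ | $\sigma_i$ |
|---|---|---|---|
| 1 | $4$ | $1$ | 2 |
| 2 | $10^{-2}$ | $120$ | 0 |
| 3 | $10^{-5}$ | $4\cdot10^7$ | 0 |
| 4 | $10^{-3}$ | $1$ | 1 |

Lemma 3.2 with $(d_0,d_1,d_2,d_3)=(0.8,1,120,\infty)$ gives $c(N)\ge3.2$. For three smaller coalitions, (3) gives the following bounds.

- Coalition $\{1,2,3\}$ can reject player 1, admit player 2 only to an empty system, and admit player 3 whenever possible. This costs less than $4.013$.
- Coalition $\{1,2,4\}$ can reject player 4 and pool the others fully. This costs $0.001+5.2\,B(3,4.01)<2.350$.
- Coalition $\{3,4\}$ can serve only player 3. This costs less than $0.005$.

Each player belongs to two of these coalitions, and their costs sum to less than $6.4\le2c(N)$. The core is empty. ♦

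## 4 Analysis of stability under fixed endowments

### 4.1 Proof approach

A balanced combination of coalition policies admits fractions of customers. With constant service times, the grand coalition can reproduce these fractions exactly.

With random service times we proceed in two steps. We first show that $L_M$ need not be convex. The reason is that keeping a server in reserve wastes capacity whenever another server finishes unexpectedly. We then add a player whose only effect is to take one server out of use. This turns non-convexity into an empty core.

### 4.2 Constant service times

**Lemma 4.1.** *Let $G$ be degenerate. Take finitely many coalitions $M_k\subseteq M$, integers $s_k\ge0$ and weights $\delta_k\ge0$ with $\sum_{k:\,i\in M_k}\delta_k=1$ for all $i\in M$. Then*
$$L_M\Big(\Big\lceil\sum_k\delta_ks_k\Big\rceil\Big)\le\sum_k\delta_kL_{M_k}(s_k).$$

*Proof.* Take any policies $z^k$ for $(M_k,s_k)$. Put $y_n=\sum_k\delta_kz_n^k\in[0,1]$ and $Y_n=y_1+\dots+y_n$. With an independent uniform $U\in[0,1)$, define
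$$z_n=\lfloor U+Y_n\rfloor-\lfloor U+Y_{n-1}\rfloor\in\{0,1\}.$$
This is a policy, and averaging over $U$ shows that it admits customer $n$ with probability $y_n$. For a customer of $i\in M$,
$$1-y_n=\sum_{k:\,i\in M_k}\delta_k(1-z_n^k).$$
So its expected penalty up to any time is the $\delta$-weighted sum of those of the $z^k$.

Customers finish in order of arrival. Therefore the indices with $T_n\le t<T_n+S_n$ form an interval $a<n\le b$, and
$$X(t)=\lfloor U+Y_b\rfloor-\lfloor U+Y_a\rfloor\le\lceil Y_b-Y_a\rceil\le\Big\lceil\sum_k\delta_ks_k\Big\rceil.$$
Taking the $z^k$ nearly optimal completes the proof. ∎

This proof uses only that customers do not overtake each other. It therefore also covers dependent and non-stationary arrival streams with finite long-run rates, provided that all coalitions observe the same history.

### 4.3 Random service times

The next lemma says that no policy can keep exactly one of two servers busy almost all the time without regularly emptying the system.

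**Lemma 4.2.** *Let $G$ be non-degenerate. There is $\gamma>0$, depending only on $G$, such that every profile of every policy for $(M,2)$ satisfies*
$$\lambda_M\pi_0+2\pi_2\ge\gamma(1-\pi_0).$$

*Proof.* Choose $0<u<w$ with $P(S\le u)>0$ and $P(S\ge w)>0$. Put
$$\gamma=\min\big\{E[\min(1,S);\,S\le u],\ (w-u)\,P(S\ge w)^2\big\}.$$
For an admitted customer $n$, let $V_n$ indicate that the departure of $n$ leaves the system empty. Let $O_n$ be the time during the service of $n$ at which $X=2$.

Run the policy with $S_n$ replaced by $\infty$. Let $D_n\in(0,\infty]$ be the time from $T_n$ to the next admission in this run, and let $n'$ be the customer admitted then, if any. The variables $T_n,z_n,D_n,n'$ do not depend on $S_n$. The event that $n'$ equals a given index does not depend on the service time with that index. Conditionally on these four variables, $S_n$ and $S_{n'}$ are therefore independent with distribution $G$. The modified run agrees with the actual one before time $T_n+S_n$.

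Case 1: $D_n\ge u$. If $S_n\le u$, nobody is admitted during the service of $n$. Either $n$ leaves the system empty, or an earlier customer is present throughout. Hence $V_n+O_n\ge\min(1,S_n)$.

Case 2: $D_n<u$. If $S_n\ge w$ and $S_{n'}\ge w$, both customers are in service from $T_n+u$ to $T_n+w$. Hence $O_n\ge w-u$.

In both cases the conditional mean of $V_n+O_n$ is at least $\gamma$.

Now sum over the customers admitted up to time $t$. Simultaneous events have probability zero. The sum of the $V_n$ is at most the number of arrivals of $M$ up to $t$ that find the system empty. The expected sum of the $O_n$ is at most $2E\int_0^t1\{X=2\}+\omega(t)$. Dividing by $t$ and using Lemma 3.1(ii), we get
$$\lambda_M\pi_0+2\pi_2\ge\gamma(\pi_1+2\pi_2)\ge\gamma(1-\pi_0).\qquad∎$$

**Lemma 4.3.** *Let $G$ be non-degenerate. There are two players and an integer $k\ge2$ such that $L=L_{\{1,2\}}$ satisfies*
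$$2L(k)>L(k-1)+L(k+1).$$

*Proof.* For large $a$, let
$$\lambda_1=a,\qquad p_1=1,\qquad\lambda_2=a^{-2},\qquad\lambda_2p_2=1+1/a.$$
Put $f(s)=L(s)-(a+1-s)$ and $\gamma'=\gamma/(2+\gamma)$. Fix an integer $K>1+1/\gamma'$.

With one server, admitting only player 2 gives $L(1)\le a+(1+1/a)a^{-2}$. So $af(1)\le o(1)$ as $a\to\infty$.

With $K$ servers, use full pooling. Since $B(K,b)=1-K/b+K/b^2+O(b^{-3})$,
$$L(K)\le(a+1+1/a)\,B(K,a+a^{-2})=a+1-K+1/a+O(a^{-2}).$$
So $af(K)\le1+o(1)$.

With two servers, Lemma 3.1 bounds the penalty rate of any policy from below by
$$a-(\pi_1+2\pi_2)+(1+1/a)\pi_2=a-1+\pi_0+\pi_2/a.$$
For $a\ge1$ we have $\lambda_1+\lambda_2\le2a$, so Lemma 4.2 yields $\gamma\le(2+\gamma)(a\pi_0+\pi_2)$. Hence $af(2)\ge\gamma'$.

If $L$ were convex on $\{1,\dots,K\}$, then so would $f$ be, and
$$\gamma'\le af(2)\le\frac{(K-2)\,af(1)+af(K)}{K-1}\le\frac1{K-1}+o(1).$$
This is false for large $a$. ∎

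**Lemma 4.4.** *For any $G$, any set of players $M$ and any $\eta>0$, there is an additional player $g$ with $L_{\{g\}}(1)\le\eta$ and*
$$|L_{M\cup\{g\}}(s)-L_M(s-1)|\le\eta\quad\text{for all }s\ge1.$$

*Proof.* Let $\bar p=\max_{i\in M}p_i$. Choose $u>0$ with
$$\bar p\,\lambda_M\big(G(u)+(\lambda_M+1)u\big)\le\eta.$$
Put $Q=\bar p/u$, $\lambda_g=\min(1,\eta/Q)$ and $p_g=Q/\lambda_g$. Then $L_{\{g\}}(1)\le Q\,B(1,\lambda_g)\le\eta$. Dedicating one server to $g$ shows that $L_{M\cup\{g\}}(s)\le L_M(s-1)+\eta$.

Conversely, take a policy $z$ for $(M\cup\{g\},s)$. Call an admission *filling* if it makes $X=s$. Let $z'$ admit the customers of $M$ that $z$ admits, except for the filling admissions. Its customers form a subset of those of $z$. Hence it has at most $s-1$ in service just after each of its admissions, and it is a policy for $(M,s-1)$.

Call customer $n$ *exceptional* if $n$ or some earlier customer of $M\cup\{g\}$, admitted or not, finishes in $(T_n,T_n+u]$. Completions of these customers have intensity at most $\lambda_M+1$. So exceptional customers of $M$ arrive at rate at most $\lambda_M(G(u)+(\lambda_M+1)u)$. Their penalties up to $t$ have mean at most $\eta t$.

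Every other filling admission starts a period of length $u$ during which $X=s$, and these periods are disjoint. The expected penalty for rejecting these customers up to $t$ is therefore at most
$$Q\,E\int_0^t1\{X=s\}+\bar p.$$
The first term is at most the expected penalty of $g$ under $z$, which $z'$ does not have to pay. So the penalty rate of $z'$ exceeds that of $z$ by at most $\eta$. ∎

We can now prove the main result.

**Theorem 4.5.** *Let $G$ be a distribution on $(0,\infty)$ with mean 1. For Poisson arrivals and service time distribution $G$, the following are equivalent.*

*(i) $G$ is degenerate.*

*(ii) Every endowment game has a nonempty core.*

*(iii) Every endowment game with four players has a nonempty core.*

*(iv) For all arrival rates and penalties, $L_M$ is convex on $\mathbb N_0$.*

*Proof.* Assume (i), and let $\delta$ be balanced. Then $\sum_M\delta_M\sigma(M)=\sigma(N)$ is an integer, so Lemma 4.1 gives $c(N)\le\sum_M\delta_Mc(M)$. By (2), this proves (ii), and hence (iii). Lemma 4.1 with two copies of $M$, weights $\frac12$, and $s-1$ and $s+1$ servers proves (iv).

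Assume that (i) fails. Lemma 4.3 refutes (iv), and it provides players 1 and 2 and an integer $k$ with
$$\Delta=2L(k)-L(k-1)-L(k+1)>0.$$
Put $\eta=\Delta/7$. Let player 3 be given by Lemma 4.4 for $M=\{1,2\}$, and let player 4 have $\lambda_4p_4=\eta$. Take $\sigma=(k,0,0,1)$. Rejecting all customers of player 4 costs $\eta$, so
$$c(\{1,2,3\})\le L(k-1)+\eta,\qquad c(\{1,2,4\})\le L(k+1)+\eta,\qquad c(\{3,4\})\le2\eta.$$
Removing the customers of player 4 from a policy cannot hurt the others, so
$$c(N)\ge L_{\{1,2,3\}}(k+1)\ge L(k)-\eta.$$
The three coalitions cover every player twice, and their costs sum to at most $2L(k)-3\eta<2c(N)$. The core is empty, which refutes (iii) and (ii). ∎

## 5 Optimized numbers of servers

A coalition that chooses its own capacity can buy extra servers for cheap customers, whose frequent departures then protect the expensive ones. Both constructions below use such a player $f$, with a high arrival rate and a low penalty. They create several nearly optimal designs for the grand coalition, in which different players are the costly ones. By (1), all these players must pay, and together they are overcharged.

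### 5.1 Concave server costs

**Lemma 5.1.** *Let $i_1,\dots,i_k$ be distinct players, $w>0$ and $\rho_l=1-e^{-\lambda_{i_l}w}$. Every profile of a policy for $(N,s)$ satisfies*
$$\sum_{x>s-k}\pi_x\le ksw+kG(kw)+\sum_{l=1}^k\frac{w\,(\lambda_{i_l}-\alpha_{i_l})}{\rho_1\cdots\rho_l}.$$

*Proof.* Fix $t$ and define the following events.

- $E_t$: fewer than $k$ servers are idle at $t$, and no admitted customer present at $t$ finishes by $t+kw$.
- $F_l$: a customer of $i_l$ arrives in $(t+(l-1)w,\,t+lw]$.
- $J_l$: $F_l$ occurs and the first such customer is rejected.

The event $F=F_1\cap\dots\cap F_k$ is independent of $E_t$. Given both, the probability that one of the first $k$ customers admitted after $t$ has service time at most $kw$ is at most $kG(kw)$. Otherwise fewer than $k$ customers can be admitted in $(t,t+kw]$, and some $J_l$ occurs. Since $J_l\cap F_1\cap\dots\cap F_l$ is independent of $F_{l+1},\dots,F_k$,
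$$P(E_t)-kG(kw)\le\sum_lP(J_l\mid F)\le\sum_l\frac{P(J_l)}{\rho_1\cdots\rho_l}.$$

Now average over $t$ and pass to the profile. The average of $P(J_l)$ is at most $w(\lambda_{i_l}-\alpha_{i_l})$. The average of $P(E_t)$ is at least $\sum_{x>s-k}\pi_x-kw\sum_i\alpha_i$, and $\sum_i\alpha_i\le s$ by Lemma 3.1(ii). ∎

**Theorem 5.2.** *For every $G$, some resource pooling game with six players and concave $H$ has an empty core.*

*Proof.* Let $m\to\infty$ and $H(s)=\min\{2s,\ 5+(1+m^{-4})s\}$. Player $f$ has $\lambda_f=m^5$ and $p_f=1$. Players $1,\dots,5$ have $\lambda_i=m^{-\nu_i}$ and $\lambda_ip_i=m^{\beta_i}$, where
$$\nu=(2,6,8,10,20),\qquad\beta=(1,4,7,9,19).$$

*The grand coalition.* We show that $c(N)\ge\lambda_f+8-o(1)$. Take a profile of a policy with $s$ servers. Put $I=\sum_x(s-x)\pi_x$ and $Z=\sum_{i\le5}p_i(\lambda_i-\alpha_i)$. Since $\alpha_f\le s-I$, the total cost is at least
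$$\lambda_f+\min\{s,\ 5+m^{-4}s\}+I+Z.$$
We may thus assume that $Z\le8$ and $s\le3m^4$. For $w\le1$, the $l$-th summand in Lemma 5.1 is then at most
$$8\cdot2^k\,m^{-\beta_{i_l}}\prod_{r<l}\frac{m^{\nu_{i_r}}}{w}.$$

Apply the lemma to players $(1,3,5)$ with $w=m^{-17/4}$. Its right-hand side tends to zero, uniformly over the policies considered. So $I\ge3-o(1)$, which settles $s\ge5$.

For $s\le4$, apply it to players $(1,2,4,5)$ with $w=m^{-1/4}$. The right-hand side again tends to zero. For large $m$ this rules out $s\le3$, and for $s=4$ it gives $I\ge4-o(1)$.

*Three servers.* Each coalition below rejects $f$, if present, and admits all its other players when $X=0$. The table completes its critical level policy. The last column gives the orders of $P(X\ge1)$, $P(X\ge2)$ and $P(X=3)$ that follow from (3).

| Coalition | Admitted at $X=1$ | Admitted at $X=2$ | Orders |
|---|---|---|---|
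| $N\setminus\{1\}$ | 3, 4, 5 | 5 | $m^{-6},\ m^{-14},\ m^{-34}$ |
| $N\setminus\{2\}$ | 3, 4, 5 | 5 | $m^{-2},\ m^{-10},\ m^{-30}$ |
| $N\setminus\{4\}$ | 2, 3, 5 | 5 | $m^{-2},\ m^{-8},\ m^{-28}$ |
| $\{1,2,3,4\}$ | 2, 3, 4 | 4 | $m^{-2},\ m^{-8},\ m^{-18}$ |

Comparison with $\beta$ shows that all penalties other than that of $f$ tend to zero. Hence $c(N\setminus\{i\})\le\lambda_f+6+o(1)$ for $i=1,2,4$, and $c(\{1,2,3,4\})\le6+o(1)$.

*Many servers.* Coalition $N\setminus\{3\}$ uses $r+2$ servers, where $r=\lceil m^{15/4}\rceil$. It admits $f$ when $X<r$, players 1 and 2 when $X<r+1$, and players 4 and 5 whenever possible. By (3),
$$E(r-X)^+\to0,\qquad P(X\ge r+1)=O(m^{-2}/r),\qquad P(X=r+2)=O(m^{-12}/r^2).$$
So $f$ is admitted at rate at least $r-o(1)$, and the other penalties tend to zero. Since $H(r+2)\le r+7+o(1)$, we get $c(N\setminus\{3\})\le\lambda_f+7+o(1)$.

By (1), a core element would satisfy $x_1+x_2+x_3+x_4\ge2+2+1+2-o(1)$. For large $m$ this exceeds $c(\{1,2,3,4\})$. ∎

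### 5.2 Linear server costs

Volume discounts are not the only cause of instability. In the next construction the grand coalition is nearly indifferent between many capacities, and the costs of the players concerned add up like a harmonic series.

**Theorem 5.3.** *For exponential $G$, some linear resource pooling game has an empty core.*

*Proof.* Let $H(s)=2s$ and $n=50$. Put $u_0=0$, and for $j\ge1$ put $u_j=(2j)!$ and $b_j=2/(u_j-u_{j-1})$. The $b_j$ decrease strictly from $b_1=1$. For a large integer $m$, put
$$\Lambda=\frac1{m\,b_{n+1}},\qquad q_j=(m+j)!\,m^{m-j}.$$
Note that $q_j/q_{j-1}=1+j/m$. The players are as follows.

| Player | Arrival rate | Penalty |
|---|---|---|
| $j=1,\dots,n$ | $\Lambda(b_j-b_{j+1})$ | $u_j/\Lambda^2$ |
| $g$ | $\Lambda b_{n+1}=1/m$ | $q_{n+1}/\Lambda^2$ |
| $f$ | $m$ | $1$ |

The players other than $f$ have total rate $\Lambda$. Define
$$\psi(u)=\sum_{j=1}^n(b_j-b_{j+1})\min(u,u_j)+b_{n+1}u.$$
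Then $\psi(u)=u$ on $[0,2]$, $\psi(u_j)=2j$ for $j\le n+1$, and $\psi(u)\ge b_{n+1}u$. For $1\le d\le p_g$ we have $R_N(d)=m+\psi(\Lambda^2d)/\Lambda$.

*The grand coalition.* We show that $c(N)\ge3m+2$. Fix $s$ and put $j=s-m$. By Lemma 3.2, it suffices to find $d_0,\dots,d_s\in[1,p_g]$ with
$$\psi(\Lambda^2d_x)/\Lambda\ \ge\ x\,d_{x-1}+2-2j\qquad(0\le x\le s).\tag{4}$$
The left-hand side is always at least $d_x/m$.

Case 1: $j\le0$. Put $\kappa=2-2j$ and $d_x=m(x\,d_{x-1}+\kappa)$. Then (4) holds, the sequence increases from $d_0\ge1$, and
$$d_s\le e\kappa\,m^{s+1}s!\le2e\,m^{m+1}m!.$$
For large $m$, this is below $b_{n+1}^2m^{m+2}m!=q_0/\Lambda^2\le p_g$.

Case 2: $j\ge1$. Let $v=u_j$ if $j\le n+1$, and $v=j\,u_{n+1}$ otherwise. In both cases $\psi(v)\ge2j$. Define
$$d_x=1\ \ (x\le2j-2),\qquad d_{2j-1}=1/\Lambda,\qquad d_{2j}=v/\Lambda^2,\qquad d_x=m\,x\,d_{x-1}\ \ (x>2j).$$
In these four ranges, the right-hand side of (4) is at most $0$, $1$, $2j/\Lambda$ and $d_x/m$, respectively. So (4) holds.

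The sequence is nondecreasing, and it remains to check that $d_s\le p_g$. This is clear if $s<2j$. Otherwise $j\le m$ and $\Lambda^2d_s=v\,q_j/u_j$. For $j\le n+1$ this equals $q_j\le q_{n+1}$. For $j>n+1$,
$$\frac{d_s}{p_g}=j\prod_{i=n+2}^j\frac{1+i/m}{2i(2i-1)}\le j\prod_{i=n+2}^j\frac1i\le1.$$

*The coalition $N\setminus\{j\}$, for $1\le j\le n$.* Use $s=m+j$ servers. Admit $f$ when $X<2j-1$, players $i<j$ when $X<2j$, players $i>j$ when $X<2j+1$, and $g$ whenever possible. As $m\to\infty$, (3) gives $P(X<2j-1)\to0$ and
$$P(X\ge2j)\le(1+o(1))\frac{\Lambda}{2j},\qquad P(X\ge2j+1)=O(\Lambda^2),\qquad \pi_s\le\frac{\Lambda^2\,b_{j+1}\,(2j-1)!}{s!\,m^{s-2j-1}}.$$
The penalty rates are therefore bounded as follows.

- Player $f$ pays at most $m-(2j-1)+o(1)$, by Lemma 3.1(ii).
- Each player $i<j$ pays at most $(b_i-b_{i+1})u_i/(2j)+o(1)$.
- Each player $i>j$ pays $O(\Lambda)=o(1)$.
- Player $g$ pays at most $b_{j+1}(2j-1)!\,q_{n+1}/q_j=b_{j+1}u_j/(2j)+o(1)$.

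Since $\psi(u_j)=\sum_{i<j}(b_i-b_{i+1})u_i+b_ju_j=2j$, the last three items sum to at most
$$1-\frac{(b_j-b_{j+1})u_j}{2j}+o(1).$$
Here $b_ju_j\ge2$ and $b_{j+1}u_j=2/((2j+2)(2j+1)-1)\le2/11$. Adding the server cost $2(m+j)$, we obtain
$$c(N\setminus\{j\})\le3m+2-\frac{10}{11j}+o(1).$$

*The contradiction.* By (1), a core element would charge players $1,\dots,n$ at least $\frac{10}{11}\sum_{j=1}^{50}\frac1j-o(1)$, which exceeds $4.08$ for large $m$. By fully pooling two servers, they can limit their cost to $4+O(1/\Lambda)\,B(2,\Lambda)=4+o(1)$. ∎

All upper bounds in this proof and in Example 3.1 use critical level policies. By (3), both cores are therefore empty for every $G$ if coalitions are confined to such policies. So the positive part of Theorem 4.5 needs a richer class of policies, even for constant service times.

### 5.3 Approximately stable allocations

**Theorem 5.4.** *Consider a resource pooling game.*

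*(i) For every $G$ and every concave $H$ as in Section 3.2, there is a stable vector with $x(N)\ge(1-1/e)\,c(N)$.*

*(ii) If $G$ is degenerate and $H(s)=hs$, there is a stable vector with $x(N)\ge c(N)-h$.*

*Proof.* Let $\delta$ be balanced, and let $s_M$ be optimal for coalition $M$. By (2), it suffices to compare $c(N)$ with $\sum_M\delta_Mc(M)$. Part (ii) follows from Lemma 4.1, since rounding up $\sum_M\delta_Ms_M$ costs at most $h$.

For (i), take policies $z^M$ for $(M,s_M)$ and put $y_n=\sum_M\delta_Mz_n^M$. For $\theta\in(0,1]$, consider the policy that admits customer $n$ if and only if $y_n\ge\theta$. If it has $s$ customers in service at once, then summing their values $y_n$ gives
$$\theta s\le\sum_M\delta_M\min(s_M,s).$$
Let $s(\theta)$ be the largest integer with this property. The policy is then a policy for $(N,s(\theta))$.

Since $H$ is concave, increasing and nonnegative, $H(s_M)\ge H(s)\min(s_M,s)/s$ for $s\ge1$. Consequently
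$$H(s(\theta))\le\frac1\theta\sum_M\delta_MH(s_M).$$
This also holds if $s(\theta)=0$, because $\sum_M\delta_M\ge1$.

Now draw $\theta$ uniformly from $[1/e,1]$. Then
$$E[1/\theta]=\frac e{e-1},\qquad P(\theta>y)\le\frac e{e-1}(1-y)\quad\text{for }y\in[0,1].$$
So the expected penalty up to any time is at most $\frac e{e-1}$ times the $\delta$-weighted sum of those of the $z^M$. Apply Lemma 3.1(iii) for each $\theta$, and average using Fatou's lemma. Taking the $z^M$ nearly optimal yields $c(N)\le\frac e{e-1}\sum_M\delta_Mc(M)$. ∎

## 6 Conclusion

For Erlang loss systems with unequal penalties, empty cores are not merely an artifact of full pooling. With fixed endowments, optimal admission control always removes them when service times are constant, and for no other service time distribution. Letting coalitions choose their capacity at concave cost does not restore the guarantee for any distribution, although a fraction $1-1/e$ of the costs can always be allocated stably.

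Our counterexamples use large penalty ratios, so they do not show that instability is typical. For linear server costs the picture is incomplete. We have an empty core for exponential service times and a deficit of at most one server for constant ones, but we have not decided exact stability for any non-exponential distribution. We also do not know whether the fraction $1-1/e$ is best possible.

## References

Bondareva, O. N. (1963). Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernetiki* 10, 119–139.

Dekker, R., Hill, R. M., Kleijn, M. J., Teunter, R. H. (2002). On the (S−1,S) lost sales inventory model with priority demand classes. *Naval Research Logistics* 49, 593–610.

Karsten, F., Slikker, M., van Houtum, G. J. (2009). Spare parts inventory pooling games. Working paper, Eindhoven University of Technology.

Karsten, F., Slikker, M., van Houtum, G. J. (2011). Analysis of resource pooling games via a new extension of the Erlang loss function. Working paper, Eindhoven University of Technology.

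Karsten, F., Slikker, M., van Houtum, G. J. (2012). Inventory pooling games for expensive, low-demand spare parts. *Naval Research Logistics* 59, 311–324.

Karsten, F., Slikker, M., van Houtum, G. J. (2014). Domain extensions of the Erlang loss function: their scalability and its applications to cooperative games. *Probability in the Engineering and Informational Sciences* 28, 473–488.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 333–354.

Nekouyan, H., Sun, B., Boutaba, R., Tan, X. (2025). Online rounding schemes for k-rental problems. arXiv:2507.19649.

Owen, G. (1975). On the core of linear production games. *Mathematical Programming* 9, 358–370.

Özen, U., Reiman, M. I., Wang, Q. (2011). On the core of cooperative queueing games. *Operations Research Letters* 39, 385–389.

Schlicher, L., Slikker, M., van Jaarsveld, W. (2018). Stable spare parts pooling for military weapon systems. arXiv:1811.08145.

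Schlicher, L., Slikker, M., van Jaarsveld, W., van Houtum, G. J. (2020). Core nonemptiness of stratified pooling games: a structured Markov decision process approach. *Mathematics of Operations Research* 45, 1445–1465.

Shapley, L. S. (1967). On balanced sets and cores. *Naval Research Logistics Quarterly* 14, 453–460.

Williamson, D. P., Shmoys, D. B. (2011). *The Design of Approximation Algorithms*. Cambridge University Press.

Wolff, R. W. (1982). Poisson arrivals see time averages. *Operations Research* 30, 223–231.

Zachary, S. (2007). A note on insensitivity in stochastic networks. *Journal of Applied Probability* 44, 238–248.
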